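# Doubly Active Learning: a Short Proof of the Best-Worker Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short proof of the main theorem of Liu and Wang on doubly active learning, which bounds the excess error of their algorithm `DAL_1`. The existing argument imports an analysis of noise-adaptive active learning and an analysis of lil'UCB. We use neither result. Our only outside tools are Hoeffding's inequality, the VC inequality and basic estimates for log-concave densities. We recover the stated rate and the exact stated bound on the effective budget. The printed error bound is correct only if its hidden constant may contain a factor $\sqrt d/(2p^*-1)$, where $d$ is the dimension and $p^*$ is the accuracy of the best workers. We prove the bound with this factor displayed, and show by example that it cannot be omitted.

## Introduction

A doubly active learner chooses both the points to be labeled and the workers who label them. (Liu and Wang) study this problem for homogeneous linear classifiers under Tsybakov noise. Their algorithm `DAL_1` runs in stages. Each stage finds the best available worker from agreement between workers, then trains on that worker's labels near the current decision boundary. Their main result, Theorem 2, states that with probability at least $1-\delta$ the excess error is

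$$\tilde{\mathcal O}\Big(((2p^*-1)\mu)^{-\frac{1-\alpha}{\alpha}}\Big(\frac{d+\log(2/\delta)}{\hat T}\Big)^{\frac1{2\alpha}}\Big),\qquad \hat T\ge T-\triangledown T\cdot(\tfrac12\log T+1)-1. \tag{$*$}$$

Here $\mu,\alpha$ are noise parameters, $T$ is the budget, and $\triangledown T$ is the cost of worker selection in one stage.

Most of the work behind $(*)$ lies in two cited analyses. We replace them as follows.

| Step | Existing route | This paper |
|---|---|---|
| Adapting to the noise | Compute a tipping point, prove feasibility up to it by induction, then control later stages | Look at the last stage in which the Bayes classifier is feasible |
| Error outside the margin | Integrate a planar density over a wedge | A one-dimensional tail bound |
| Confidence intervals | Bound deviations at grid times and between them, then combine | One maximal inequality per block |
| Ranking workers | Monotonicity of a quadratic, for large enough crowds | A factorization, for any three or more workers |

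Our proof also covers two points that a direct citation does not. The labeling worker changes between stages, and the size of each training set depends on the answers received.

If $\tilde{\mathcal O}$ hides only logarithms of $d$ and $1/(2p^*-1)$, then $(*)$ is false (Proposition 1). Theorem 1 proves $(*)$ with the missing factor restored. We do not treat the variant for combinations of workers.

## Related works

**Active learning:** Margin-based learning was analyzed in (Balcan *et al.* 2007; Balcan and Long 2013), and the wedge estimate for log-concave densities is from the latter. The adaptive algorithm is due to (Wang and Singh 2016), following (Juditsky and Nesterov 2014; Ramdas and Singh 2013). We keep their stagewise inequality and their geometric sum over late stages, and dispense with their induction. Splitting a run where the optimum leaves the feasible set also appears in (Asi *et al.* 2021). The last ball containing the minimizer is used for another purpose in (Hinder and Jiang 2026).

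**Active worker selection:** The index and stopping rule come from (Jamieson *et al.* 2014; Jamieson and Nowak 2014). So does the comparison of indices in Lemma 4, which is a streamlined version of their argument. Peeling with a maximal inequality is standard; see (Howard *et al.* 2021). The formula for agreement rates is known in crowdsourcing (Bonald and Combes 2016), and the affine effect of label flipping on error goes back to (Angluin and Laird 1988).

## Problem formulation

Let $(X,Y)\in\mathbb R^d\times\{-1,+1\}$ with $d\ge2$. We identify a unit vector $w$ with the classifier $\mathrm{sgn}(w\cdot x)$ and write $\mathrm{err}(w)=\Pr[\mathrm{sgn}(w\cdot X)\ne Y]$. The Bayes classifier is a unit vector $w^*$, and

$$R(w):=\mathrm{err}(w)-\mathrm{err}(w^*).$$

The angle between $v$ and $w$ is $\theta(v,w)$. Logarithms are natural.

As in (Wang and Singh 2016), the marginal $\mathcal P_X$ is log-concave and isotropic. We allow any scale, so $X$ has mean zero and covariance $\sigma^2I$. For every unit vector $u$, the density of $u\cdot X$ is positive near zero, and

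$$\Pr[|u\cdot X|\le\sigma t]\le2t,\qquad \Pr[|u\cdot X|>\sigma t]\le e^{1-t}\qquad(t>0). \tag{1}$$

These facts are from (Lovász and Vempala 2007); see also (Balcan and Long 2013, Lemma 2).

**Tsybakov noise condition** Let $\eta(x)=\Pr[Y=+1\mid X=x]$ and $\phi(x)=\arcsin(w^*\cdot x/\|x\|)$. Fix $0<\alpha_{\min}\le\alpha<1$, where only $\alpha_{\min}$ is known. Liu and Wang assume the *angular* condition

$$|\eta(x)-1/2|\ge\mu|\phi(x)|^{\frac{\alpha}{1-\alpha}}. \tag{2}$$

The theorem they cite assumes instead the *growth* condition

$$R(w)\ge\nu\,\theta(w,w^*)^{\frac1{1-\alpha}}\quad\text{for all unit }w. \tag{3}$$

Taking $w=-w^*$ shows that $\nu\le1$. We handle both conditions through the following conversion, proved in the supplementary material.

**Lemma 1.** *There is an absolute constant $c_0>0$ such that (2) implies (3) with $\nu=c_0^{1/(1-\alpha)}\mu\, d^{-\frac{\alpha}{2(1-\alpha)}}$.*

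### The data request procedure

The learner sees an i.i.d. stream from $\mathcal P_X$ and may request at most $T$ answers. It works in $E$ stages of $\lfloor T/E\rfloor$ requests. Each stage has its own crowd of $N\ge3$ workers.

### Worker error models

Worker $i$ reports $Y$ with probability $p_i>1/2$ and $-Y$ otherwise. The flips are independent of each other and of $(X,Y)$. Write $s_i=2p_i-1$. In each crowd there is a unique most accurate worker, whom we number $1$. Let $p^*$ be the minimum of $p_1$ over the stages, and let $s^*=2p^*-1$.

## A meta-algorithm for data selection and worker selection

Fix $\delta\in(0,1)$. The algorithm uses an effective budget $\hat T\in[8,T]$, chosen below, and sets $E=\lfloor\frac12\log\hat T\rfloor$.

### `WS16`: the last feasible stage

Put $r=e^{-(1-\alpha_{\min})/\alpha_{\min}}$ and $\beta_k=\pi r^k$. The margins are $\sigma\lambda\beta_k$, where $\lambda\ge1$ satisfies

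$$\Pr[|u\cdot X|>\sigma\lambda]\le3(r/e)^E\quad\text{for all unit }u. \tag{4}$$

Write $L=E(1+\log(1/r))$, so that $(r/e)^E=e^{-L}$. Both customary margins qualify, with $\lambda=\mathcal O(\log T)$.

- By (1), $\lambda=L$ always works. This is the order of margin that Wang and Singh prescribe for log-concave data.
- Liu and Wang print the margin designed for the uniform distribution on the unit ball, $\sigma\lambda=2\sqrt{L/d}$. For that distribution (4) follows from the cap bound $\Pr[|u\cdot X|>t]\le2e^{-dt^2/2}$ (Ball 1997).

> **Algorithm 1 (`WS16`).** Start from any unit vector $\hat w_0$. For $k=1,\dots,E$:
> 1. Collect labeled points from $S_k=\{x:|\hat w_{k-1}\cdot x|\le\sigma\lambda\beta_{k-1}\}$, except that $S_1=\mathbb R^d$.
> 2. Let $\hat w_k$ minimize the number of collected pairs with $y\,w\cdot x<0$ over $F_k=\{w:\theta(w,\hat w_{k-1})\le\beta_{k-1}\}$.

For a large absolute constant $C_0$, define

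$$\xi:=\frac{C_0\lambda\log T}{s^*}\sqrt{\frac{d+\log(2/\delta)}{\hat T}}\ \ge\ \hat T^{-1/2}.$$

**Lemma 2.** *Condition on the stages before $k$. Take an i.i.d. list of points from $\mathcal P_X(\cdot\mid S_k)$, labeled by a worker of accuracy $p\ge p^*$. With probability at least $1-\delta/(2E)$, training on any prefix of length $n\in[\hat T/E,T]$ gives*

$$R(\hat w_k)\le R(w)+\xi\beta_{k-1}\quad\text{for all }w\in F_k. \tag{5}$$

*Proof.* Suppose $w\in F_k$ disagrees with $\hat w_{k-1}$ at a point $x\notin S_k$. Then

$$|(w-\hat w_{k-1})\cdot x|\ge|\hat w_{k-1}\cdot x|>\sigma\lambda\beta_{k-1}\ge\sigma\lambda\|w-\hat w_{k-1}\|.$$

By (4), such points have mass at most $3(r/e)^E$. This is at most $3\beta_{k-1}/\sqrt{\hat T}$, because $\beta_{k-1}\ge\pi r^E$ and $e^{-E}\le e/\sqrt{\hat T}$. So the errors of any two members of $F_k$ outside $S_k$ differ by at most $6\beta_{k-1}/\sqrt{\hat T}$.

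Inside $S_k$, the error of $w$ against the worker is $(1-p)+(2p-1)\,\mathrm{err}(w\mid S_k)$. Homogeneous halfspaces have VC dimension $d$. By the VC inequality (Devroye *et al.* 1996, Chapters 12–13), all empirical errors on $n$ points are within $t$ of these values, except with probability $8(n+1)^de^{-nt^2/32}$. Take

$$t^2=\frac{32E}{\hat T}\log\frac{16ET(T+1)^d}{\delta}.$$

A union bound covers all $n\in[\hat T/E,T]$ with failure probability at most $\delta/(2E)$. Empirical minimization then gives $\mathrm{err}(\hat w_k\mid S_k)-\mathrm{err}(w\mid S_k)\le2t/s^*$.

Finally, $\Pr[X\in S_k]\le2\lambda\beta_{k-1}$, by (1) if $k>1$ and trivially if $k=1$. Hence

$$R(\hat w_k)-R(w)\le\big(4\lambda t/s^*+6/\sqrt{\hat T}\big)\beta_{k-1}\le\xi\beta_{k-1}.\qquad\square$$

Adaptation to the unknown noise is now a deterministic statement.

**Lemma 3.** *If (3) holds and (5) holds at every stage, then*

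$$R(\hat w_E)\le C\,\nu^{-\frac{1-\alpha}\alpha}\,\xi^{1/\alpha}, \tag{6}$$

*where $C$ depends only on $\alpha_{\min}$.*

*Proof.* Let $k$ be the last stage with $w^*\in F_k$. It exists because $\beta_0=\pi$. Apply (5) with $w=w^*$ at stage $k$, and with $w=\hat w_{j-1}$ at each stage $j>k$. Summing gives

$$R(\hat w_E)\le\xi\beta_{k-1}/(1-r).$$

It remains to bound $\beta_{k-1}$. If $k<E$, then $w^*\notin F_{k+1}$, so

$$\nu(r\beta_{k-1})^{\frac1{1-\alpha}}\le R(\hat w_k)\le\xi\beta_{k-1},\qquad\text{whence}\qquad\beta_{k-1}\le r^{-1/\alpha}(\xi/\nu)^{\frac{1-\alpha}\alpha}.$$

If $k=E$, the definitions of $r$ and $E$, together with $\xi/\nu\ge\hat T^{-1/2}$, give

$$\beta_{k-1}\le\pi r^{-2}\,\hat T^{-\frac{1-\alpha}{2\alpha}}\le\pi r^{-2}(\xi/\nu)^{\frac{1-\alpha}\alpha}.\qquad\square$$

### `Crowd_UCB`: one inequality for correctness and cost

Fix the tuning constants $\epsilon\in(0,1)$ and $\beta>0$. Set

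$$\omega=\frac{\delta}{2EN}\le\frac16,\quad c=1+\epsilon,\quad a=(1+\sqrt\epsilon)^2,\quad\rho=\Big(\frac{2+\beta}\beta\Big)^2,\quad\gamma=(2+\beta)^2ac,$$

$$\ell(t)=\log\frac{\log(ct)}\omega,\qquad U(t)=\sqrt{\frac{ac\,\ell(t)}{2t}},\qquad\kappa=\rho\Big(1+\frac{\log(2\log(\rho/\omega))}{\log(1/\omega)}\Big).$$

As in the source, the definition of $U$ presupposes $\omega<(\log c)/e$. Arm $i$ gives i.i.d. rewards in $[0,1]$ with mean $q_i$, and $n_i$ counts its selections so far.

> **Algorithm 2 (`Crowd_UCB`).** Select each arm once. Then repeatedly select an arm maximizing its empirical mean plus $(1+\beta)U(n_i)$. Stop and return $i$ as soon as $n_i\ge\kappa\sum_{j\ne i}n_j$.

Given gap bounds $0<\Delta_i\le q_1-q_i$ for $i>1$, put

$$z_i=\frac\gamma{\Delta_i^2}\ge4,\qquad h_i=\log\frac{2\log(cz_i)}\omega\ge2,\qquad\triangledown T=(\kappa+2)\sum_{i>1}(1+2z_ih_i).$$

This is Liu and Wang's $\triangledown T(K=2,N,\delta/2E,\Delta)$, with the sum over $i$ written out.

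**Lemma 4.** *There is $\omega_0=\omega_0(\epsilon,\beta)>0$ such that the following holds for $\omega\le\omega_0$. With probability at least $1-N\omega$, Algorithm 2 returns arm 1 after at most $(\triangledown T-1)/2$ selections.*

*Proof.* For $t\ge1$ we have $0<t\ell'(t)\le1/\log c$ and $\ell(t)\ge\log(1/\omega)+\log\log c$. So $U$ is decreasing when $\omega$ is small. Also $\kappa\to\rho$ as $\omega\to0$. Hence, for small $\omega$ and uniformly in $t\ge1$,

$$\frac{\ell(\kappa t)}{\ell(t)}\le1+\frac{\log\kappa}{\ell(1)\log c}=1+\frac{\mathcal O(1)}{\log(1/\omega)}<\frac\kappa\rho.$$

Equivalently,

$$(2+\beta)U(\kappa t)<\beta U(t). \tag{7}$$

Let $M_n$ be the centered sum of the first $n$ rewards of an arm. Hoeffding's maximal inequality states that $\Pr[\max_{n\le m}|M_n|\ge x]\le2e^{-2x^2/m}$ (Hoeffding 1963). On the block $c^{j-1}\le n<c^j$ we have $2(nU(n))^2\ge ac^j\log((j\log c)/\omega)$. Since $a>1$, for small $\omega$,

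$$\Pr[\exists n:|M_n|>nU(n)]\le\sum_{j\ge1}2\Big(\frac\omega{j\log c}\Big)^a\le\omega.$$

Exclude this event for all $N$ arms. Whenever an arm $i>1$ is selected after initialization, its index is at least that of arm 1. The counts just before the selection therefore satisfy

$$(2+\beta)U(n_i)\ge\Delta_i+\beta U(n_1). \tag{8}$$

*The second term gives correctness.* By (7) and (8), $n_i<\kappa n_1$. A third arm has already been selected, so $n_i+1<\kappa\sum_{j\ne i}n_j$. Thus arm $i$ never meets the stopping rule.

*The first term gives the cost.* Put $m=z_ih_i-1$. Since $\log(cz_ih_i)\le h_i\log(cz_i)$,

$$z_i\ell(m)\le z_i(h_i+\log h_i)\le z_i(2h_i-1)<2m.$$

This says that $(2+\beta)U(m)<\Delta_i$, so (8) forces $n_i<m$. The arms $i>1$ are therefore selected at most $H=\sum_{i>1}z_ih_i$ times in total. The stopping rule then allows arm 1 at most $\kappa H+1$ selections, and $2((\kappa+1)H+1)\le\triangledown T-1$. $\square$

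### The effective budget

Let $\hat T\ge8$ be the largest integer with

$$\hat T+E\cdot\triangledown T\le T, \tag{9}$$

where $E$ and $\triangledown T$ are computed from $\hat T$. The algorithm is defined when such an integer exists.

**Lemma 5.** $\hat T\ge T-\triangledown T\cdot(\frac12\log T+1)-1$.

*Proof.* Let primes denote the values computed from $\hat T+1\le T$. Then $E'\le\min\{E+1,\frac12\log T\}$, and $h_i'-h_i=\log(E'/E)\le2/E'\le h_i/E'$. Also $\kappa'\le\kappa$, because $\log(2x+2\log\rho)/x$ decreases for $x\ge\log6$. Hence $\triangledown T'\le(1+1/E')\triangledown T$. By maximality of $\hat T$,

$$T<\hat T+1+E'\,\triangledown T'\le\hat T+1+(\tfrac12\log T+1)\triangledown T.\qquad\square$$

## Best worker selection

### Algorithm description

> **Algorithm 3 (`DAL_1`).** Run Algorithm 1, obtaining the labels of each stage as follows.
> 1. Run Algorithm 2 with workers as arms. At each selection, send a fresh point of $S_k$ to the selected worker and to a uniformly random other worker. The reward is 1 if they agree and 0 otherwise.
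> 2. Spend the rest of the stage's budget on fresh points labeled by the returned worker.
> 3. Train on the answers that this worker gave as the selected worker.
>
> If step 1 exhausts the stage's budget, take any $\hat w_k\in F_k$.

Two workers $i\ne j$ agree with probability $(1+s_is_j)/2$, whatever the point and its label. Thus $q_i=\frac12+s_i\sum_{j\ne i}s_j/(2(N-1))$, and

$$q_1-q_i=\frac{(s_1-s_i)\sum_{j\notin\{1,i\}}s_j}{2(N-1)}>0\qquad(i>1). \tag{10}$$

So the best worker is the best arm. This needs only $N\ge3$, which is implied by Liu and Wang's condition $N\ge2/(2\bar p-1)$ on the average accuracy $\bar p$. As in their paper, the algorithm is given $\Delta_i$, the minimum of (10) over the crowds or any positive lower bound on it.

### Sample complexity results

**Theorem 1.** *Assume either (2), and put $D=\sqrt d$, or (3) with $\nu=\mu$, and put $D=1$. With probability at least $1-\delta$, `DAL_1` satisfies*

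$$R(\hat w_E)\le\frac{C\,D}{2p^*-1}\,\big((2p^*-1)\mu\big)^{-\frac{1-\alpha}\alpha}\Big((\lambda\log T)^2\,\frac{d+\log(2/\delta)}{\hat T}\Big)^{\frac1{2\alpha}},$$

*where $C$ depends only on $\alpha_{\min},\epsilon,\beta$, and*

$$\hat T\ge T-\triangledown T\cdot(\tfrac12\log T+1)-1.$$

*Proof.* The bound on $\hat T$ is Lemma 5. For the error it suffices to prove (6), with $C$ allowed to depend on $\epsilon,\beta$ as well. The claim then follows by substituting $\xi$ and, under (2), the value of $\nu$ from Lemma 1.

If $\omega>\omega_0$, then $E<1/\omega_0$, so $\hat T$ is bounded in terms of $\epsilon,\beta$. Since $R\le1$, $\nu\le1$ and $\xi\ge\hat T^{-1/2}$, (6) holds for large enough $C$. Assume therefore that $\omega\le\omega_0$.

Condition on the stages before $k$. For each worker, draw in advance an i.i.d. list of records. A record consists of a point from $\mathcal P_X(\cdot\mid S_k)$, that worker's answer, and the answer of a random other worker. Each selection reads the next record of the selected worker, ignoring the second answer after stopping. The choice of worker does not depend on the current point, so this reproduces the law of the algorithm.

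Apply Lemma 4 to the agreement rewards, and Lemma 2 to the list of worker 1. Both conclusions hold with probability at least $1-\delta/E$. Worker 1 is then returned after at most $\triangledown T-1$ requests. By (9), the number of requests left is at least

$$\lfloor T/E\rfloor-\triangledown T+1\ge\hat T/E.$$

The training set is thus a prefix of worker 1's list with length in $[\hat T/E,T]$, and (5) holds. A union bound over the $E$ stages and Lemma 3 give (6). $\square$

Theorem 1 is $(*)$ with the factor $D/(2p^*-1)$ made explicit. The factor $D$ comes from the difference between (2) and (3). The other factor arises because the excess error *against a worker* of accuracy $p^*$ is $(2p^*-1)R$. For that error and condition (3), which are what the cited theorem of Wang and Singh concerns, Theorem 1 gives $(*)$ verbatim. For the true error and condition (2), neither factor can be dropped.

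**Proposition 1.** *Let $\mathcal P_X$ be uniform on the unit ball, $\alpha=1/2$ and $\mu=1/(2\pi)$. Suppose every worker has $s_i\le s\le1/2$, and $T\ge d^2/s^2$. For any learner that makes at most $T$ requests and outputs a unit vector $\hat w$, there is a distribution satisfying (2) under which*

$$\Pr\Big[R(\hat w)\ge c_1\frac{d^{3/2}}{s^2T}\Big]\ge\frac14,$$

*where $c_1>0$ is an absolute constant.*

To compare this with $(*)$, take $N=\lceil4/s\rceil$, $s_1=s$, and the other $s_i$ distinct in $[s/2,3s/4]$. These crowds meet Liu and Wang's assumptions, and the gaps (10) are at least $s^2/32$. For a small fixed $\delta$, a budget polynomial in $d/s$ therefore gives $\hat T\ge T/2$. Then $(*)$ reads $\tilde{\mathcal O}(d/(sT))$, which is too small by $\sqrt d/s$ up to logarithms. Theorem 1 matches the lower bound up to logarithms.

## Conclusion

The guarantee for `DAL_1` rests on two inequalities. Inequality (8) identifies the best worker and bounds the cost of doing so. Inequality (5), summed from the last stage in which $w^*$ is feasible, gives the adaptive rate. It would be interesting to find an equally short treatment of majority votes over sets of workers.

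## References

[Angluin and Laird 1988] D. Angluin and P. Laird. Learning from noisy examples. *Machine Learning*, 1988.

[Arias-Castro *et al.* 2013] E. Arias-Castro, E. Candès, and M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory*, 2013.

[Asi *et al.* 2021] H. Asi, D. Levy, and J. Duchi. Adapting to function difficulty and growth conditions in private optimization. arXiv:2108.02391.

[Balcan and Long 2013] M.-F. Balcan and P. Long. Active and passive learning of linear separators under log-concave distributions. In *COLT*, 2013.

[Balcan *et al.* 2007] M.-F. Balcan, A. Broder, and T. Zhang. Margin based active learning. In *COLT*, 2007.

[Ball 1997] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

[Bonald and Combes 2016] T. Bonald and R. Combes. A streaming algorithm for crowdsourced data classification. arXiv:1602.07107.

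[Devroye *et al.* 1996] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[Hinder and Jiang 2026] O. Hinder and Y. Jiang. Asymptotic lower bounds for continuous optimization. arXiv:2609.34303.

[Hoeffding 1963] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[Howard *et al.* 2021] S. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics*, 2021.

[Jamieson and Nowak 2014] K. Jamieson and R. Nowak. Best-arm identification algorithms for multi-armed bandits in the fixed confidence setting. In *CISS*, 2014.

[Jamieson *et al.* 2014] K. Jamieson, M. Malloy, R. Nowak, and S. Bubeck. lil'UCB: An optimal exploration algorithm for multi-armed bandits. In *COLT*, 2014.

[Juditsky and Nesterov 2014] A. Juditsky and Y. Nesterov. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. *Stochastic Systems*, 2014.

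[Liu and Wang] Y. Liu and Y. Wang. Doubly active learning: when active learning meets active crowdsourcing. Manuscript.

[Lovász and Vempala 2007] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

[Ramdas and Singh 2013] A. Ramdas and A. Singh. Algorithmic connections between active learning and stochastic convex optimization. In *ALT*, 2013.

[Wang and Singh 2016] Y. Wang and A. Singh. Noise-adaptive margin-based active learning and lower bounds under Tsybakov noise condition. In *AAAI*, 2016.

## Supplementary material

### Proof for Lemma 1

*Proof.* Both conditions are invariant under scaling, so take $\sigma=1$. We use the following facts (Balcan and Long 2013, Lemma 2). Marginals of an isotropic log-concave law are isotropic and log-concave. In dimensions two and three, such a density is at least $c_2$ on the ball of radius $1/9$ about the origin, and at most $C_2e^{-c_2\|x\|}$ everywhere. All constants in this proof are absolute.

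Let $\theta=\theta(w,w^*)>0$. Choose coordinates with $w^*=e_2$ and $w=-\sin\theta\,e_1+\cos\theta\,e_2$. Let $A$ be the event that $(X_1,X_2)$ has norm in $[1/18,1/9]$ and polar angle in $[\theta/4,\theta/2]$. On $A$ the two classifiers disagree, and $w^*\cdot X\ge\theta/(36\pi)$.

The planar region defining $A$ has area proportional to $\theta$, so $\Pr[A]\ge c_3\theta$. For $j\ge3$, the density bound for $(X_1,X_2,X_j)$ gives $\mathbb E[X_j^2\mathbb 1_A]\le C_3\theta$. Since $X_1^2+X_2^2\le1$ on $A$, we get $\mathbb E[\|X\|^2\mid A]\le C_4d$.

By Markov's inequality, $\|X\|^2\le2C_4d$ on at least half of the mass of $A$. There $|\phi(X)|\ge|w^*\cdot X|/\|X\|\ge c_4\theta/\sqrt d$. Therefore

$$R(w)=\mathbb E\big[|2\eta(X)-1|\,\mathbb 1(w,w^*\text{ disagree at }X)\big]\ge c_3\theta\cdot\mu\big(c_4\theta/\sqrt d\big)^{\frac\alpha{1-\alpha}}.$$

Take $c_0=\min\{c_3,c_4\}$. $\square$

### Proof for Proposition 1

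This proposition is not used in the proof of Theorem 1. We apply Assouad's method to adaptive queries, in the manner of (Arias-Castro *et al.* 2013).

*Proof.* Write $u=x/\|x\|$ and let $\eta(x)=\frac12+\frac14w^*\cdot u$. Then $|\eta-\frac12|=\frac14|\sin\phi|\ge|\phi|/(2\pi)$, so (2) holds. By rotational symmetry,

$$R(w)=\tfrac18\,\mathbb E|u_1|\cdot\|w-w^*\|^2.$$

Hölder's inequality, with $\mathbb Eu_1^2=1/d$ and $\mathbb Eu_1^4\le3/d^2$, gives $\mathbb E|u_1|\ge1/\sqrt{3d}$.

Put $t^2=(d-1)/(50s^2T)$. For $\tau\in\{\pm1\}^{d-1}$ take $w^*=(t\tau,\sqrt{1-(d-1)t^2})$, and let $P_\tau$ be the law of the learner's transcript. Let $\tau^j$ be $\tau$ with coordinate $j$ reversed. This reversal changes $\eta(x)$ by $t|u_j|/2$.

Consider a request to worker $i$ at a point $x$. Given any earlier answers at $x$, the probability that $Y=+1$ is $g=\eta\Lambda/(\eta\Lambda+1-\eta)$, where the likelihood ratio $\Lambda$ does not depend on $\tau$. For $\eta\in[1/4,3/4]$,

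$$\frac{\partial g}{\partial\eta}=\frac{g(1-g)}{\eta(1-\eta)}\le\frac43.$$

The next answer is $+1$ with probability $\frac12+s_i(g-\frac12)\in[1/4,3/4]$. Reversing $\tau_j$ changes this probability by at most $\frac23st|u_j|$.

Bernoulli laws satisfy $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$, so the request contributes at most $3s^2t^2u_j^2$ to the divergence. Unlabeled points contribute nothing. Since $\sum_ju_j^2\le1$, the chain rule gives

$$\sum_{j=1}^{d-1}\mathrm{KL}(P_\tau\|P_{\tau^j})\le3s^2t^2T=\frac{3(d-1)}{50}.$$

By the inequalities of Pinsker and Jensen, the total variation distance between $P_\tau$ and $P_{\tau^j}$, averaged over $j$, is less than $1/5$.

Now draw $\tau$ uniformly. The expected fraction of $j<d$ with $\hat w_j\tau_j\le0$ is at least $\frac12(1-\frac15)=\frac25$. Hence, for some $\tau$, this fraction is at least $1/5$ with probability at least $1/4$. On that event

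$$\|\hat w-w^*\|^2\ge\frac{(d-1)t^2}5=\frac{(d-1)^2}{250\,s^2T},$$

and the formula for $R$ completes the proof. $\square$
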